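\documentclass{amsproc}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[only,llbracket,rrbracket]{stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eee}{\mathrm{e}}
\newcommand{\zd}[1]{\llbracket #1 \rrbracket_n}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Zeros of multiplicative Hermite and Laguerre polynomials]{A short proof of the limit theorems for positive and unitary zeros of multiplicative Hermite and Laguerre polynomials}
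\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kabluchko proved that the zero distributions of the multiplicative Hermite polynomials $H_n^*(x;s/n)$, $s\in\R$, converge to a free multiplicative normal law. He also proved that those of the multiplicative Laguerre polynomials $L_n^*(x;b_n,c_n)$ converge to a free multiplicative Poisson law if $b_n/n\to\beta$, $c_n/n\to\gamma>0$, and either $b_n/n,\beta\in\R\setminus[-1,0]$ or $\Re b_n=-n/2$. We give one short proof of both theorems, on the positive half-line and on the unit circle alike. It rests on an exact identity: the $k$-th moment of the zeros is an entry of $\Phi_n(A_n)$, where the function $\Phi_n$ is read off from the ratios of consecutive coefficients and $A_n$ is a triangular $k\times k$ matrix made of the lower moments. Letting $n\to\infty$ in this identity gives the equation that defines the $S$-transform of the limit. The location of the zeros and the existence of the limit laws are proved along the way.
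\end{abstract}

\maketitle

\section{Coefficient ratios and roots of polynomials}

\subsection{Introduction}
The normal and the Poisson distribution have counterparts for free multiplicative convolution, both on $(0,\infty)$ and on the unit circle $\TT=\{|z|=1\}$; see~\cite{BV}. Kabluchko~\cite[Theorems~2.5 and~3.3]{K} showed that these laws describe the zeros of the multiplicative Hermite and Laguerre polynomials of large degree. His results are Theorems~\ref{theo:hermite} and~\ref{theo:laguerre} below.

The proof in~\cite{K} treats a parameter of the polynomials as time. It derives a system of evolution equations for the moments of the zeros, proves that the solutions converge as $n\to\infty$, and checks that the moments of the expected limit solve the limiting system. This is done twice: through a Burgers equation in the Hermite case, and through difference equations involving Bell polynomials in the Laguerre case.

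The purpose of this note is to show that no evolution is needed. The moments of the zeros of a single polynomial satisfy a fixed-point equation, and its limit is the definition of the $S$-transform. All that remains to be done for each family is to divide one coefficient by the preceding one. Apart from textbook analysis, the only result we use is the Lagrange inversion formula.

\subsection{Coefficient ratios and the $S$-transform}
If $P$ is a polynomial of degree $n$ with zeros $x_1,\ldots,x_n$, repeated according to multiplicity, we call $\zd{P}:=\frac1n\sum_{i=1}^n\delta_{x_i}$ its \emph{zero distribution}. We write $[t^m]f(t)$ for the $m$-th Taylor coefficient of $f$ at $0$. The \emph{$S$-transform} of a compactly supported probability measure $\mu$ on $\C$ with non-zero mean is defined near $0$ by
\begin{equation}\label{eq:S_def}
S_\mu(t)=\frac{1+t}{t}\,\psi_\mu^{-1}(t),
\qquad\text{where}\qquad
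\psi_\mu(z)=\sum_{k=1}^\infty z^k\int_\C x^k\,\mu(\dd x).
\end{equation}
Both limit theorems will follow from the next criterion, which is proved in Section~\ref{sec:criterion}.

\begin{theorem}[From coefficient ratios to zeros]\label{theo:criterion}
For $n\in\N$, let
\[
P_n(x)=\sum_{j=0}^n(-1)^j\binom nj a_{j;n}\,x^{n-j}\in\C[x],
\qquad a_{0;n}\neq0.
\]
Let $T$ and $T_n$ (for large $n$) be analytic in a neighbourhood of a disk $\{|t|\le r\}$, $r>0$, with $T_n\to T$ uniformly on this disk and $T(0)\ne0$. Assume that for each fixed $j\in\N_0$,
\begin{equation}\label{eq:ratio}
a_{j+1;n}=T_n(-j/n)\,a_{j;n}\qquad\text{for all sufficiently large } n.
\end{equation}
\begin{itemize}
\item[(a)] Moments: For every $k\in\N$,
\begin{equation}\label{eq:m_k}
\lim_{n\to\infty}\int_\C x^k\,\zd{P_n}(\dd x)=m_k:=\frac1k\,[t^{k-1}]\bigl((1+t)^kT(t)^k\bigr).
\end{equation}
\item[(b)] Weak convergence: Let $K=[0,\infty)$ or $K=\TT$, and assume in addition that all zeros of all $P_n$ lie in $K$. Then exactly one probability measure $\mu$ on $K$ has the moments $m_k$. It has compact support, $S_\mu=1/T$, and $\zd{P_n}\to\mu$ weakly.
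\end{itemize}
\end{theorem}

For nonnegative zeros, the link between coefficient ratios and the limit law is known and requires no analyticity. It goes back to Van Assche, Fano and Ortolani~\cite{VFO}; see also~\cite{VA} and the exponential profiles of~\cite{JKM1}. Arizmendi, Fujie, Perales and Ueda~\cite[Theorem~1.1]{AFPU} call the ratios $a_{j;n}/a_{j+1;n}$ the finite $S$-transform and prove that, for nonnegative zeros, its convergence is equivalent to weak convergence; they explore the unit circle in~\cite[Section~8]{AFPU}. The idea of looking at these ratios comes from those works. Analyticity is what allows us to ignore the position of the zeros in part~(a).

The proof also borrows a classical device from the study of polynomial solutions of differential equations: divide the equation by the polynomial and pass to the limit in the resulting equation for the logarithmic derivative; see, e.g., \cite{AB,BR,BBS}. In our setting the equation may have infinite order. We deal with this by working modulo $z^k$, where it becomes an identity for $k\times k$ matrices.

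\subsection{The operator $x\partial_x+b$ and roots of polynomials}
To locate the zeros of both families we use one lemma. It is a form of Laguerre's theorem on polar derivatives~\cite[\S13]{Marden} (compare~\cite[Proposition~3.8]{K}), and we include the classical argument.

\begin{lemma}[Preservation of positive and unitary zeros]\label{lem:zeros}
Let $n\in\N$. Suppose that either $K=(0,\infty)$ and $b\in\R\setminus[-n,0]$, or $K=\TT$ and $\Re b=-n/2$. If $P$ has degree $n$ and all its zeros lie in $K$, then the same holds for $(x\partial_x+b)P$.
\end{lemma}

\begin{proof}
The leading coefficient gets multiplied by $n+b\neq0$. Let $x_1,\ldots,x_n$ be the zeros of $P$. A zero $x\notin K$ of $xP'+bP$ would satisfy
\[
-\frac bn=\frac1n\sum_{i=1}^n w_i,\qquad w_i:=\frac{x}{x-x_i}.
\]
Let $K=(0,\infty)$. If $x\notin\R$, the numbers $\Im w_i=-x_i\Im x/|x-x_i|^2$ are non-zero and of one sign. If $x\le0$, all $w_i$ lie in $[0,1)$. Both possibilities contradict $-b/n\in\R\setminus[0,1]$. If $K=\TT$, the numbers $\Re w_i-\frac12=(|x|^2-1)/(2|x-x_i|^2)$ are non-zero and of one sign, which contradicts $\Re(-b/n)=\frac12$.
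\end{proof}

\section{Main result on multiplicative Hermite polynomials}

\subsection{Definition and location of the zeros}
For $s\in\C$, the \emph{multiplicative Hermite polynomial} of degree $n$ is
\begin{equation}\label{eq:H_def}
H_n^*(x;s):=\sum_{j=0}^n(-1)^{n-j}\binom nj\eee^{\frac s2j(n-j)}x^j.
\end{equation}
The following fact is known; see~\cite[Lemma~2.1]{K_LY} and~\cite[Theorem~5.3]{JKM2}. We obtain it by the standard approximation of a Gaussian factor by products of linear ones.

\begin{proposition}[Location of the zeros]\label{prop:H_zeros}
The zeros of $H_n^*(\cdot;s)$ lie in $(0,\infty)$ if $s\ge0$, and on $\TT$ if $s\le0$.
\end{proposition}

\begin{proof}
The case $s=0$ is trivial. For real $s\ne0$ and $m\in\N$ we have
\[
1+\frac{s}{2m}\,j(n-j)=-\frac s{2m}(j+b_+)(j+b_-),
\qquad b_\pm:=-\frac n2\pm\sqrt{\frac{n^2}4+\frac{2m}s}.
\]
Hence $H_n^*(x;s)$ is the limit, as $m\to\infty$, of the monic polynomials
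\[
\Bigl(-\frac s{2m}\Bigr)^m(x\partial_x+b_+)^m(x\partial_x+b_-)^m(x-1)^n.
\]
If $s>0$, then $b_\pm\in\R\setminus[-n,0]$. If $s<0$ and $m$ is large, then $\Re b_\pm=-n/2$. The claim follows from Lemma~\ref{lem:zeros}, the continuity of zeros, and $H_n^*(0;s)\neq0$.
\end{proof}

\subsection{Asymptotic distribution of the zeros}

\begin{theorem}[Free multiplicative normal limit]\label{theo:hermite}
For every $s\in\R$, the measures $\zd{H_n^*(\cdot;s/n)}$ converge weakly to a probability measure $\mu^{(s)}$. The limit has the following properties and is determined by them.
\begin{itemize}
\item[(a)] The positive case: If $s\ge0$, its support is a compact subset of $(0,\infty)$.
\item[(b)] The unitary case: If $s\le0$, its support is contained in $\TT$.
\item[(c)] It is invariant under $x\mapsto1/x$.
\item[(d)] Its $S$-transform is $\eee^{-s(t+1/2)}$, and for $k\in\N$,
\begin{equation}\label{eq:H_moments}
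\int_\C x^k\,\mu^{(s)}(\dd x)
=\frac{\eee^{sk/2}}k[t^{k-1}]\bigl((1+t)^k\eee^{skt}\bigr)
=\frac{\eee^{sk/2}}k\sum_{j=0}^{k-1}\binom k{j+1}\frac{(sk)^j}{j!}
=\frac{\eee^{sk/2}}kL_{k-1}^{(1)}(-ks),
\end{equation}
where $L_m^{(\alpha)}(x)=\sum_{j=0}^m\binom{m+\alpha}{m-j}(-x)^j/j!$.
\end{itemize}
\end{theorem}

Thus $\mu^{(s)}$ is the free multiplicative normal law of Bercovici and Voiculescu~\cite{BV}, whose moments were computed by Biane~\cite{Biane}. Before~\cite{K}, the theorem had been obtained by saddle-point analysis for $s<0$ in~\cite{K_LY} and from exponential profiles for $s>0$ in~\cite{JKM2}. Arizmendi, Fujie and Ueda~\cite[Theorems~1.3 and~1.4]{AFU} treated both signs by means of finite free cumulants and an identity for sums over set partitions.

\section{Main result on multiplicative Laguerre polynomials}

\subsection{Definition and location of the zeros}\label{subsec:L_def}
For $b\in\C$ and $c\in\N_0$, the $n$-th \emph{multiplicative Laguerre polynomial} is
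\begin{equation}\label{eq:L_def}
L_n^*(x;b,c):=(x\partial_x+b)^c(x-1)^n=\sum_{j=0}^n(-1)^{n-j}\binom nj(j+b)^cx^j.
\end{equation}
By Lemma~\ref{lem:zeros}, applied $c$ times, its zeros lie in $(0,\infty)$ if $b\in\R\setminus[-n,0]$, and on $\TT$ if $\Re b=-n/2$.

\subsection{Asymptotic distribution of the zeros}

\begin{theorem}[Free multiplicative Poisson limit]\label{theo:laguerre}
Let $b_n\in\C$ and $c_n\in\N$ satisfy $b_n/n\to\beta\in\C$ and $c_n/n\to\gamma\in(0,\infty)$. Assume one of the following.
\begin{itemize}
\item[(a)] The positive case: $b_n\in\R\setminus[-n,0]$ for all $n$, and $\beta\in\R\setminus[-1,0]$.
\item[(b)] The unitary case: $\Re b_n=-n/2$ for all $n$.
\end{itemize}
Then $\zd{L_n^*(\cdot;b_n,c_n)}$ converges weakly to a probability measure $\nu_{\beta,\gamma}$, whose support is a compact subset of $(0,\infty)$ in case~(a) and of $\TT$ in case~(b). Its $S$-transform and its moments are
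\begin{equation}\label{eq:L_limit}
S_{\nu_{\beta,\gamma}}(t)=\exp\Bigl(\frac{\gamma}{1+\beta+t}\Bigr),
\qquad
\int_\C x^k\,\nu_{\beta,\gamma}(\dd x)=\frac1k[t^{k-1}]\Bigl((1+t)^k\eee^{-k\gamma/(1+\beta+t)}\Bigr),\quad k\in\N.
\end{equation}
\end{theorem}

These limits are the free multiplicative Poisson laws of~\cite{BV}. Case~(a) was proved in~\cite[Theorem~5.12]{JKM2}; for more general operators $f(x\partial_x)$ acting on polynomials with positive zeros, see Campbell and Jalowy~\cite[Theorem~2.9]{CJ}. The case $b_n=-n/2$ is due to~\cite{K_Poisson}, with a second proof in~\cite{AFU}. To our knowledge, the only earlier proof of the full statement is the one in~\cite{K}.

\section{Proof of Theorem~\ref{theo:criterion}}\label{sec:criterion}

\subsection{Setup}
Put $\Phi_n(t):=(1+t)T_n(t)$ and $\Phi(t):=(1+t)T(t)$. Let $x_{1;n},\ldots,x_{n;n}$ be the zeros of $P_n$, and let $\sigma_{k;n}:=\frac1n\sum_{i}x_{i;n}^k$. We work with the reversed polynomial and the moment series,
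\[
F_n(z):=\sum_{j=0}^n(-1)^j\binom nja_{j;n}z^j=a_{0;n}\prod_{i=1}^n(1-x_{i;n}z),
\qquad
\psi_n(z):=\sum_{k=1}^\infty\sigma_{k;n}z^k=-\frac zn\,\frac{F_n'(z)}{F_n(z)}.
\]

If $f$ is analytic in a neighbourhood of $\{|t|\le r\}$ and $A$ is a square matrix with all eigenvalues in $\{|t|<r\}$, then, as usual,
\begin{equation}\label{eq:f_of_A}
f(A):=\sum_{\ell=0}^\infty\frac{f^{(\ell)}(0)}{\ell!}A^\ell=\frac1{2\pi\ii}\oint_{|t|=r}f(t)\,(t-A)^{-1}\,\dd t.
\end{equation}
The series shows that $f(B^{-1}AB)=B^{-1}f(A)B$. The integral shows that $f(A)$ is jointly continuous in $A$ and $f$, where functions are given the supremum norm on the disk.

\subsection{A fixed-point equation for finite $n$}
Fix $k\in\N$. Let $V_k$ be the space of power series in $z$ modulo $z^k$, with basis $1,z,\ldots,z^{k-1}$. Every power series acts on $V_k$ by multiplication, and
\[
D_n:=-\tfrac1n\,z\partial_z
\]
acts diagonally: $D_nz^j=-\frac jnz^j$. The operator $A_n:=D_n+\psi_n$ on $V_k$ has the triangular matrix
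\begin{equation}\label{eq:matrix}
A_n=\begin{pmatrix}
0&&&\\
\sigma_{1;n}&-\frac1n&&\\
\vdots&\ddots&\ddots&\\
\sigma_{k-1;n}&\cdots&\sigma_{1;n}&-\frac{k-1}n
\end{pmatrix}.
\end{equation}

\begin{lemma}[Fixed-point equation]\label{lem:identity}
For all sufficiently large $n$, applying $\Phi_n(A_n)$ to the vector $1\in V_k$ gives
\begin{equation}\label{eq:identity}
\Phi_n(D_n+\psi_n)\,1=\sigma_{1;n}+\sigma_{2;n}z+\dots+\sigma_{k;n}z^{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $n\ge k$ be so large that $k/n<r$ and~\eqref{eq:ratio} holds for all $j<k$. For these $j$, the relation $\frac{j+1}n\binom n{j+1}=(1-\frac jn)\binom nj$ and~\eqref{eq:ratio} give
\[
[z^j]\Bigl(-\frac1nF_n'\Bigr)=(-1)^j\,\frac{j+1}n\binom n{j+1}a_{j+1;n}=\Phi_n\Bigl(-\frac jn\Bigr)\,[z^j]F_n.
\]
In other words, $-\frac1nF_n'=\Phi_n(D_n)F_n$ in $V_k$. Multiplication by $F_n$ is invertible because $F_n(0)\ne0$, and the product rule gives $F_n^{-1}D_n(F_ng)=(D_n+\psi_n)g$ for all $g\in V_k$. So $D_n+\psi_n$ is the conjugate of $D_n$ by $F_n$, and
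\[
\Phi_n(D_n+\psi_n)\,1=F_n^{-1}\,\Phi_n(D_n)F_n=-\frac{F_n'}{nF_n}=\frac{\psi_n(z)}{z}\pmod{z^k}.\qedhere
\]
\end{proof}

\subsection{Convergence of moments}
The Lagrange inversion formula~\cite[Equation~(2.1.1)]{Gessel} states that there is a unique formal power series $\psi$ without constant term such that
\begin{equation}\label{eq:limit_equation}
\psi(z)=z\,\Phi(\psi(z)),
\end{equation}
and that $[z^k]\psi(z)=\frac1k[t^{k-1}]\Phi(t)^k$. These coefficients are the numbers $m_k$ in~\eqref{eq:m_k}.

We prove $\sigma_{k;n}\to m_k$ by induction on $k$. Suppose that $\sigma_{j;n}\to m_j$ for $1\le j<k$, which is an empty assumption if $k=1$. By~\eqref{eq:matrix}, $A_n$ converges to the operator of multiplication by $\psi$ on $V_k$, which is nilpotent. By the continuity of~\eqref{eq:f_of_A}, the left-hand side of~\eqref{eq:identity} converges to $\Phi(\psi(z))=\psi(z)/z$ modulo $z^k$. Taking the coefficient of $z^{k-1}$ gives $\sigma_{k;n}\to m_k$. This proves part~(a).

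\subsection{Weak convergence}
Part~(b) is the usual method of moments. The integral of $|x|^{2k}$ against $\zd{P_n}$ equals $\sigma_{2k;n}$ if $K=[0,\infty)$ and $1$ if $K=\TT$, so it is bounded in $n$ for every $k$. Hence the measures $\zd{P_n}$ are tight and, by uniform integrability, every subsequential limit is a probability measure on $K$ with moments $m_k$.

There is at most one such measure $\mu$. On $\TT$, the moments and their complex conjugates are the Fourier coefficients of $\mu$. On $[0,\infty)$, Cauchy's estimate in~\eqref{eq:m_k} gives $|m_k|\le C^k$ for some $C$. Then $\mu([y,\infty))\le(C/y)^k\to0$ as $k\to\infty$ for $y>C$, so $\mu$ is supported in $[0,C]$ and is determined by its moments.

It follows that $\zd{P_n}\to\mu$. Finally, $\psi_\mu=\psi$, so that $\psi_\mu^{-1}(t)=t/\Phi(t)$ by~\eqref{eq:limit_equation}, and $S_\mu=1/T$ by~\eqref{eq:S_def}.\qed

\section{Proofs of Theorems~\ref{theo:hermite} and~\ref{theo:laguerre}}

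\subsection{The Hermite case}
Replacing $j$ by $n-j$ in~\eqref{eq:H_def}, we see that $P_n=H_n^*(\cdot;s/n)$ has $a_{j;n}=\eee^{sj(n-j)/(2n)}$. Thus $a_{j+1;n}/a_{j;n}=\eee^{s(n-2j-1)/(2n)}$, and~\eqref{eq:ratio} holds with
\[
T_n(t)=\eee^{s\left(t+\frac12-\frac1{2n}\right)}\longrightarrow T(t)=\eee^{s\left(t+\frac12\right)},
\qquad\text{uniformly for }|t|\le1.
\]
Theorem~\ref{theo:criterion} and Proposition~\ref{prop:H_zeros} give the weak convergence to a compactly supported $\mu^{(s)}$, its uniqueness, and parts~(b) and~(d). The last two expressions in~\eqref{eq:H_moments} come from multiplying out $(1+t)^k\eee^{skt}$.

The weak convergence also holds on the Riemann sphere, where $x\mapsto1/x$ is continuous. Since $x^nH_n^*(1/x;s)=(-1)^nH_n^*(x;s)$, the zero distributions are invariant under this map, and~(c) follows. The support of $\mu^{(s)}$ does not contain $\infty$, so by~(c) it does not contain $0$. This proves~(a).\qed

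\subsection{The Laguerre case}
Replacing $j$ by $n-j$ in~\eqref{eq:L_def}, we see that $P_n=L_n^*(\cdot;b_n,c_n)$ has $a_{j;n}=(n+b_n-j)^{c_n}$. In both cases $\beta\ne-1$, so~\eqref{eq:ratio} holds with
\[
T_n(t)=\Bigl(1-\frac1{n+b_n+nt}\Bigr)^{c_n}\longrightarrow T(t)=\exp\Bigl(-\frac\gamma{1+\beta+t}\Bigr),
\qquad\text{uniformly for }|t|\le\tfrac12|1+\beta|.
\]
Indeed, on this disk $1+b_n/n+t$ stays away from $0$ for large $n$, and $\log(1-w)=-w+O(|w|^2)$ as $w\to0$. The zeros were located in Section~\ref{subsec:L_def}, so Theorem~\ref{theo:criterion} gives weak convergence to a compactly supported measure $\nu_{\beta,\gamma}$ on $[0,\infty)$, respectively $\TT$, that satisfies~\eqref{eq:L_limit}.

It remains to exclude $0$ from the support in case~(a). We have $x^nL_n^*(1/x;b,c)=(-1)^{n+c}L_n^*(x;-n-b,c)$, and the sequence $-n-b_n$ also satisfies~(a). As above, the image of $\nu_{\beta,\gamma}$ under $x\mapsto1/x$ is therefore $\nu_{-1-\beta,\gamma}$, whose support is bounded.\qed

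\begin{remark}[The fixed-point equation in the Hermite case]
Put $q=\eee^{-s/n}$. Since $\eee^{sD_n}$ is the dilation $g(z)\mapsto g(qz)$, Equation~\eqref{eq:identity} for $H_n^*(\cdot;s/n)$ can be written without matrices:
\[
\psi_n(z)=z\,\eee^{\frac s2-\frac s{2n}}\bigl(1+\psi_n(qz)\bigr)\exp\Bigl(\sum_{j=1}^\infty\frac{n(1-q^j)}j\,\sigma_{j;n}z^j\Bigr).
\]
As $n(1-q^j)/j\to s$, the limiting equation $\psi=z(1+\psi)\eee^{s(\psi+1/2)}$ can be read off directly.
\end{remark}

\begin{remark}[Complex parameters]
Theorem~\ref{theo:criterion}(a) makes no assumption on the zeros. The moments therefore converge to the expressions in~\eqref{eq:H_moments} and~\eqref{eq:L_limit} for all $s\in\C$ and all $\beta\in\C\setminus\{-1\}$, as was also observed in~\cite{K}. Weak convergence for general complex parameters, conjectured in~\cite{K}, does not follow from this and is not claimed here.
\end{remark}

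\begin{thebibliography}{99}

\bibitem{AB}
A.~Abathun and R.~B{\o}gvad, \emph{Asymptotic distribution of zeros of a certain class of hypergeometric polynomials}, arXiv:1307.4991.

\bibitem{AFPU}
O.~Arizmendi, K.~Fujie, D.~Perales, and Y.~Ueda, \emph{$S$-transform in finite free probability}, arXiv:2408.09337.

\bibitem{AFU}
O.~Arizmendi, K.~Fujie, and Y.~Ueda, \emph{New combinatorial identity for the set of partitions and limit theorems in finite free probability theory}, arXiv:2303.01790.

\bibitem{BV}
H.~Bercovici and D.~Voiculescu, \emph{L\'evy--Hin\v{c}in type theorems for multiplicative and additive free convolution}, Pacific J. Math. \textbf{153} (1992), 217--248.

\bibitem{BR}
T.~Bergkvist and H.~Rullg{\aa}rd, \emph{On polynomial eigenfunctions for a class of differential operators}, Math. Res. Lett. \textbf{9} (2002), 153--171.

\bibitem{Biane}
P.~Biane, \emph{Free Brownian motion, free stochastic calculus and random matrices}, Free Probability Theory, Fields Inst. Commun., vol.~12, Amer. Math. Soc., 1997, pp.~1--19.

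\bibitem{BBS}
J.~Borcea, R.~B{\o}gvad, and B.~Shapiro, \emph{Homogenized spectral problems for exactly solvable operators: asymptotics of polynomial eigenfunctions}, Publ. Res. Inst. Math. Sci. \textbf{45} (2009), 525--568.

\bibitem{CJ}
A.~Campbell and J.~Jalowy, \emph{P\'olya--Schur problems and free probability}, arXiv:2605.31356.

\bibitem{Gessel}
I.~M. Gessel, \emph{Lagrange inversion}, J. Combin. Theory Ser. A \textbf{144} (2016), 212--249.

\bibitem{JKM1}
J.~Jalowy, Z.~Kabluchko, and A.~Marynych, \emph{Zeros and exponential profiles of polynomials I: Limit distributions, finite free convolutions and repeated differentiation}, preprint, 2025.

\bibitem{JKM2}
J.~Jalowy, Z.~Kabluchko, and A.~Marynych, \emph{Zeros and exponential profiles of polynomials II: Examples}, preprint, 2025.

\bibitem{K_Poisson}
Z.~Kabluchko, \emph{Repeated differentiation and free unitary Poisson process}, arXiv:2112.14729.

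\bibitem{K_LY}
Z.~Kabluchko, \emph{Lee--Yang zeroes of the Curie--Weiss ferromagnet, unitary Hermite polynomials, and the backward heat flow}, arXiv:2203.05533.

\bibitem{K}
Z.~Kabluchko, \emph{Zero distribution of multiplicative Hermite and Laguerre polynomials}, arXiv:2511.01456.

\bibitem{Marden}
M.~Marden, \emph{Geometry of polynomials}, 2nd ed., Mathematical Surveys, no.~3, Amer. Math. Soc., 1966.

\bibitem{VA}
W.~Van Assche, \emph{Asymptotics of the coefficients of polynomials, asymptotic zero distribution and free probability}, arXiv:2609.12717.

\bibitem{VFO}
W.~Van Assche, G.~Fano, and F.~Ortolani, \emph{Asymptotic behaviour of the coefficients of some sequences of polynomials}, SIAM J. Math. Anal. \textbf{18} (1987), 1597--1615.

\end{thebibliography}

\end{document}
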